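# Vicious walks and the two-matrix model: an elementary proof by moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katori and Tanemura considered $N$ vicious walkers conditioned not to meet up to a finite time $T$. They showed that, if one takes the diffusion scaling limit and then moves the starting points to the origin, the positions at time $t\in(0,T]$ are distributed as the eigenvalues of the two-matrix model of Pandey and Mehta. We give a short, self-contained proof for every fixed $N$. The nonintersecting condition is replaced by the sign of the Vandermonde product of *independent* walkers at time $T$. One Gaussian average turns this sign into the weight of the orthogonal ensemble and shows that the particles and the eigenvalues have the same moments. The proof needs no Schur functions, Selberg integral, matrix Jacobians, integration over the unitary group or stochastic calculus. It also gives the joint law at finitely many times.

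## I. INTRODUCTION

Fisher's vicious walkers [1] are independent simple random walks conditioned to avoid one another during a prescribed time. Their enumeration is closely tied to Young tableaux and symmetric functions [2]. Katori and Tanemura [3] found that their diffusion scaling limit, started from one point, passes from the statistics of the Gaussian unitary ensemble (GUE) to those of the Gaussian orthogonal ensemble (GOE). At each intermediate time it has the eigenvalue law of the ensemble of Pandey and Mehta [4]. They also obtained a functional limit theorem [5] and a matrix-valued process realizing the limit [6].

We know of two proofs of this identification. The proof in [3] starts from the Lindström–Gessel–Viennot determinant [7] and brings the starting points together by means of Schur functions and Selberg's integral. It then introduces matrices through the Jacobians of real symmetric and hermitian diagonalization and the Harish-Chandra–Itzykson–Zuber (HCIZ) integral [8,9]. The HCIZ integral is also the basis of recent work on prescribed end points [10]. The proof in [6] avoids that integral. It uses instead the stochastic differential equation for the eigenvalues of hermitian Brownian motion [11], the identification of its solution with Brownian motions conditioned never to meet, a generalized Imhof relation, and the GOE and GUE eigenvalue densities.

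Our aim is to prove the result directly from the walks. Beyond calculus and linear algebra, we use only the classical limit theorems for unconditioned simple random walks.

Let $W=\{y\in\mathbf R^N:y_1<\dots<y_N\}$ and
$$
h(y)=\prod_{i<j}(y_j-y_i),\qquad d=\deg h=\frac{N(N-1)}2 .
$$
Let $B_t$ be a standard Brownian motion in $\mathbf R^N$ started at $0$, and let $p_t$ be its density. With $\operatorname{sgn}0=0$, define for all $x,y\in\mathbf R^N$
$$
\mathcal N(s,y)=\mathsf E\operatorname{sgn}h(y+B_s),\qquad
Q_t(x,y)=\det_{1\le i,j\le N}\left[\frac{e^{-(y_j-x_i)^2/2t}}{\sqrt{2\pi t}}\right]. \tag{1}
$$
Under $\mathsf P_u$, the coordinates of $S_n$ are $N$ independent simple symmetric random walks started at $u\in W\cap(2\mathbf Z)^N$. We write $\tau$ for the first time at which two of them meet.

Let $\mathcal H_1$ and $\mathcal H_2$ be the spaces of real symmetric and complex hermitian $N\times N$ matrices, with inner product $\operatorname{tr}(MM')$. Let $G_1$ (GOE) and $G_2$ (GUE) be independent, with $G_\beta$ having density proportional to $e^{-\operatorname{tr}M^2/2}$ on $\mathcal H_\beta$. The eigenvalues of $M$, in increasing order, are denoted by $\lambda(M)$. The main result of [3] can be stated as follows.

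**Theorem.** *Fix $N\ge1$ and $0<t\le T<\infty$.*

*(i) Put $n=\lfloor Lt\rfloor$ and $K=\lfloor LT\rfloor$. Suppose that $u\in(2\mathbf Z)^N$ and $v\in(n+2\mathbf Z)^N$ satisfy $u/\sqrt L\to x\in W$ and $v/\sqrt L\to y\in W$ as $L\to\infty$. Then*
$$
\Big(\frac{\sqrt L}{2}\Big)^{N}\mathsf P_u(S_n=v\mid\tau>K)\ \longrightarrow\ 
g^T_N(0,x;t,y):=\frac{Q_t(x,y)\,\mathcal N(T-t,y)}{\mathcal N(T,x)}, \tag{2}
$$
*and the limit is a probability density in $y\in W$.*

*(ii) As $x\to0$ in $W$, this density converges pointwise and in $L^1(W)$ to*
$$
g^T_N(0,0;t,y)=c_N\,T^{d/2}\,t^{-N^2/2}\,e^{-|y|^2/2t}\,h(y)\,\mathcal N(T-t,y), \tag{3}
$$
*where $c_N^{-1}=\int_W h(y)e^{-|y|^2/2}dy$.*

*(iii) The function (3) is the probability density of $\lambda(H)$, where*
$$
H=aG_1+\sigma G_2,\qquad a=\frac{t}{\sqrt T},\qquad \sigma=\sqrt{t\Big(1-\frac tT\Big)}. \tag{4}
$$

The proof rests on a formula that involves only free particles. For a symmetric polynomial $f$,
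$$
\int_W f(y)\,g^T_N(0,0;t,y)\,dy=\frac{\mathsf E[f(B_t)\,h(B_t)\operatorname{sgn}h(B_T)]}{\mathsf E[h(B_t)\operatorname{sgn}h(B_T)]}. \tag{5}
$$
When we condition on $B_T$, the factor $h(B_t)$ becomes a multiple of $h(B_T)$, and $f$ changes exactly as it would on adding a GUE matrix. What remains is $h\operatorname{sgn}h=|h|$, the GOE weight. Sections II and III derive (5), and Secs. IV and V evaluate it.

The ingredients are classical, and each is proved below.

- The exchange of paths in Sec. II is that of Karlin–McGregor and Lindström–Gessel–Viennot [7]; see [12] for its use in exit problems.
- The radial Laplacian of Sec. IV A goes back to Harish-Chandra [8], and we compute it by Dyson's perturbation argument [11]. It also underlies the heat-equation proof of the HCIZ formula [9]. Equations (13) and (15) together are a polynomial counterpart of that formula; see also [13].
- The Gaussian average in Sec. IV B is known from the theory of generalized Hermite polynomials [14]. Eigenvalue densities are derived from such operators in [11,15], and semigroup identities are checked on symmetric polynomials in [16].
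- The factor $\operatorname{sgn}h$ occurs inside a determinantal integral in [3], and the decomposition into an end point and a bridge is used for matrices in [6].

Our contribution is the route through (5), on which these elementary facts suffice.

## II. MODEL AND SIGN IDENTITY

Let $\Phi$ be a function of the path $(S_0,\dots,S_K)$ that depends only on the *unordered* configuration at each time. We claim that
$$
\mathsf E_u[\Phi\,;\,\tau>K]=\mathsf E_u[\Phi\operatorname{sgn}h(S_K)]. \tag{6}
$$

The distances between walkers are even and change by at most $2$ in a step, so walkers cannot change order without meeting. Hence $\operatorname{sgn}h(S_K)=1$ when $\tau>K$. When $\tau\le K$, take the lexicographically first pair of walkers that meet at time $\tau$ and exchange their paths after that time. This is an involution on a set of equally likely paths. It preserves $\Phi$ and changes $h(S_K)$ into $-h(S_K)$. These paths therefore contribute zero to the right side, which proves (6).

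Now take $v\in W$ and $n\le K$, and let $\Phi$ be the indicator that $S_n$ is a permutation $\pi v$ of $v$. Write $q_n$ for the $n$-step distribution of one walk started at $0$. By the Markov property and the antisymmetry of $h$,
$$
\begin{aligned}
\mathsf P_u(S_n=v,\ \tau>K)&=\sum_\pi \mathsf P_u(S_n=\pi v)\,\mathsf E_{\pi v}\operatorname{sgn}h(S_{K-n})\\
&=\det[q_n(v_j-u_i)]\ \mathsf E_v\operatorname{sgn}h(S_{K-n}).
\end{aligned} \tag{7}
$$

## III. SCALING LIMIT

### A. Distinct starting points

Take the limit described in part (i). The de Moivre–Laplace theorem gives
$$
(\sqrt L/2)^N\det[q_n(v_j-u_i)]\to Q_t(x,y).
$$
The function $\operatorname{sgn}h$ is bounded, invariant under dilations and continuous almost everywhere. The central limit theorem, together with (6) for $\Phi=1$, therefore gives
$$
\mathsf E_v\operatorname{sgn}h(S_{K-n})\to\mathcal N(T-t,y),\qquad \mathsf P_u(\tau>K)\to\mathcal N(T,x).
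$$
For $t=T$, both sides of the first relation equal $1$.

By Donsker's theorem, with probability bounded away from zero no walker moves as far as a third of the smallest initial gap before time $K$. Hence $\mathcal N(T,x)>0$ for every $T>0$ and $x\in W$. Dividing (7) by $\mathsf P_u(\tau>K)$ gives (2), and shows that the limit is nonnegative.

For any bounded antisymmetric function $\Psi$, expansion of the determinant gives
$$
\int_W Q_t(x,y)\Psi(y)\,dy=\int_{\mathbf R^N}p_t(y-x)\Psi(y)\,dy=\mathsf E\,\Psi(x+B_t). \tag{8}
$$
For $\Psi=\mathcal N(T-t,\cdot)$ the right side is $\mathcal N(T,x)$. Thus (2) has integral one, and part (i) is proved.

### B. Starting from the origin

We next show that, as $x\to0$ in $W$,
$$
\frac{Q_t(x,y)}{h(x)}\to C_t\,p_t(y)\,h(y),\qquad C_t=t^{-d}\prod_{j=1}^{N-1}\frac1{j!}, \tag{9}
$$
and that for $|x|\le1$ the left side is bounded in absolute value by $Cp_t(y)e^{C|y|}$, with $C=C(N,t)$.

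Put $\phi_j(\xi)=e^{\xi y_j/t}$, so that $Q_t(x,y)=p_t(y)e^{-|x|^2/2t}\det[\phi_j(x_i)]$. Newton's interpolation formula expresses the entries through divided differences:
$$
\phi_j(x_i)=\sum_{k\le i}\phi_j[x_1,\dots,x_k]\prod_{l<k}(x_i-x_l).
$$
The coefficients form a triangular matrix with determinant $h(x)$, so
$$
\det[\phi_j(x_i)]=h(x)\det\big[\phi_j[x_1,\dots,x_i]\big].
$$
By the mean value theorem for divided differences, the entries of the last determinant are $(y_j/t)^{i-1}e^{\xi_{ij}y_j/t}/(i-1)!$ with $|\xi_{ij}|\le|x|$. This gives the bound. It also gives the limit, since $\det[y_j^{i-1}]=h(y)$.

The denominator in (2) is the integral of the numerator. Divide both by $h(x)$ and apply dominated convergence. We obtain, pointwise and in $L^1(W)$, the limit
$$
g^T_N(0,0;t,y)=I^{-1}p_t(y)\,h(y)\,\mathcal N(T-t,y), \tag{10}
$$
where $I>0$ is the normalizing constant.

If $f$ is a symmetric polynomial, then $f\,p_t\,h\,\mathcal N(T-t,\cdot)$ is symmetric. Its integral over $W$ is therefore $1/N!$ times its integral over $\mathbf R^N$, and the latter is $\mathsf E[f(B_t)h(B_t)\operatorname{sgn}h(B_T)]$. This proves (5) and shows that the denominator of (5) is $N!\,I$. The value of $I$ will be found in Sec. V A.

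## IV. GAUSSIAN ENSEMBLES AND SYMMETRIC POLYNOMIALS

If $\Gamma$ is a standard Gaussian vector in a Euclidean space and $F$ is a polynomial on that space, then
$$
\mathsf E F(w+\sigma\Gamma)=(e^{\sigma^2\Delta/2}F)(w). \tag{11}
$$
In one dimension this is Taylor's formula with $\mathsf E\Gamma^{2r}=(2r)!/(2^rr!)$. The general case follows coordinate by coordinate.

For a symmetric polynomial $f$ on $\mathbf R^N$, set
$$
D_\beta f=\Delta f+\beta\sum_{i<j}\frac{\partial_if-\partial_jf}{y_i-y_j},\qquad\beta=1,2. \tag{12}
$$
Each numerator vanishes on $y_i=y_j$. Thus $D_\beta$ maps symmetric polynomials to symmetric polynomials and lowers the degree of each homogeneous part by two. In particular, all operator exponentials below are finite sums. We write $Z$ for a standard Gaussian vector in $\mathbf R^N$.

### A. Adding a Gaussian matrix or vector

For every $M\in\mathcal H_\beta$,
$$
\mathsf E f(\lambda(M+\sigma G_\beta))=(e^{\sigma^2D_\beta/2}f)(\lambda(M)). \tag{13}
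$$

To prove this, note that $f\circ\lambda$ is a polynomial in the coefficients of the characteristic polynomial, and hence a polynomial on $\mathcal H_\beta$. By (11), it suffices to show that $\Delta(f\circ\lambda)=(D_\beta f)\circ\lambda$. Both sides are continuous and invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) conjugation. We may therefore work at $M=\operatorname{diag}(y)$ with distinct $y_i$.

An orthonormal basis of $\mathcal H_\beta$ consists of the matrix units $e_{ii}$ and, for each $i<j$, the $\beta$ matrices $E=(\omega e_{ij}+\bar\omega e_{ji})/\sqrt2$. Here $\omega=1$ if $\beta=1$, and $\omega\in\{1,\sqrt{-1}\}$ if $\beta=2$. The directions $e_{ii}$ contribute $\Delta f$. Adding $\varepsilon E$ changes only a $2\times2$ block, whose eigenvalues are, by the quadratic formula,
$$
y_i+\frac{\varepsilon^2}{2(y_i-y_j)}+O(\varepsilon^4),\qquad
y_j-\frac{\varepsilon^2}{2(y_i-y_j)}+O(\varepsilon^4).
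$$
The second derivative of $f\circ\lambda$ along $E$ is thus $(\partial_if-\partial_jf)/(y_i-y_j)$. Summing over the basis gives $D_\beta f$ and proves (13).

The operator $D_2$ also governs free particles. Logarithmic differentiation of $h$ gives
$$
\nabla h\cdot\nabla f=h\sum_{i<j}\frac{\partial_if-\partial_jf}{y_i-y_j}. \tag{14}
$$
Moreover $\Delta h=0$, because $\Delta h$ is antisymmetric, hence divisible by $h$, and has degree less than $d$. Therefore $\Delta(hf)=hD_2f$, and (11) gives, for every $y\in\mathbf R^N$,
$$
\mathsf E\,(hf)(y+\sigma Z)=h(y)\,(e^{\sigma^2D_2/2}f)(y). \tag{15}
$$

### B. GOE moments

We need the GOE eigenvalue law only in the form
$$
\langle f\rangle:=\frac{\mathsf E[\,|h(Z)|\,f(Z)]}{\mathsf E|h(Z)|}=\mathsf Ef(\lambda(G_1)), \tag{16}
$$
which follows from the same calculation.

We may assume that $f$ is homogeneous of degree $m\ge1$. The vector field $V=|h|\nabla f$ is locally Lipschitz, and it and its derivatives grow at most polynomially. Euler's relation gives $y\cdot V=m|h|f$, and (14) gives $\operatorname{div}V=|h|D_1f$ almost everywhere. Gaussian integration by parts, $\mathsf E[Z\cdot V(Z)]=\mathsf E\operatorname{div}V(Z)$, then reads
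$$
m\langle f\rangle=\langle D_1f\rangle .
$$
By iteration, $\langle f\rangle=0$ for odd $m$, and $\langle f\rangle=D_1^rf/(2^rr!)$ for $m=2r$. In both cases $\langle f\rangle=(e^{D_1/2}f)(0)$. This equals $\mathsf Ef(\lambda(G_1))$ by (13) with $\beta=1$, $M=0$ and $\sigma=1$.

## V. TWO-MATRIX MODEL

### A. Equality of the distributions

Let $a$ and $\sigma$ be as in (4). Since $a^2+\sigma^2=t$ and $a\sqrt T=t$, the pair $(B_t,B_T)$ has the law of $(aZ+\sigma Z',\sqrt T Z)$, where $Z'$ is an independent copy of $Z$. For a symmetric polynomial $f$, put $\tilde f=e^{\sigma^2D_2/2}f$. Then
$$
\begin{aligned}
\mathsf E[(hf)(B_t)\operatorname{sgn}h(B_T)]
&=\mathsf E[\,h(aZ)\,\tilde f(aZ)\operatorname{sgn}h(Z)] &&\text{by (15)}\\
&=a^d\,\mathsf E[\,|h(Z)|\,\tilde f(aZ)]\\
&=a^d\,\mathsf E|h(Z)|\ \mathsf E\tilde f(\lambda(aG_1)) &&\text{by (16)}\\
&=a^d\,\mathsf E|h(Z)|\ \mathsf Ef(\lambda(aG_1+\sigma G_2)) &&\text{by (13).}
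\end{aligned} \tag{17}
$$

Taking $f=1$ gives $I=a^d\,\mathsf E|h(Z)|/N!=a^d(2\pi)^{-N/2}c_N^{-1}$. This turns (10) into (3) and proves part (ii).

By (5) and (17), every symmetric polynomial has the same mean under (3) as under the law of $\lambda(H)$. Apply a uniform random permutation to the coordinates in each case. The two resulting laws on $\mathbf R^N$ have the same moments. Both have all exponential moments, because $|\mathcal N|\le1$ and $|\lambda(H)|^2=\operatorname{tr}H^2$. Their characteristic functions are therefore given by the same everywhere convergent power series, and the laws coincide. Sorting the coordinates gives part (iii) and completes the proof of the theorem. $\square$

### B. Crossover between GUE and GOE

The other forms of the result in [3] can now be read off. For $t<T$, the joint density of $H$ and $A=aG_1$ is proportional to
$$
\exp\Big(-\frac{\operatorname{tr}A^2}{2a^2}-\frac{\operatorname{tr}(H-A)^2}{2\sigma^2}\Big)
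=\exp\Big(-\frac{T}{2t(T-t)}\operatorname{tr}\Big[H^2-2HA+\frac TtA^2\Big]\Big).
$$
This is the two-matrix weight of [3]. Since
$$
H/\sqrt t=\sqrt{t/T}\,G_1+\sqrt{1-t/T}\,G_2 ,
$$
the law of the positions divided by $\sqrt t$ depends only on $t/T$. It is the GOE eigenvalue law at $t=T$, and it tends to the GUE eigenvalue law as $t/T\to0$.

The latter limit also holds for the densities. Use $\mathcal N(s,y)=\mathcal N(1,y/\sqrt s)$, then (8) with $\Psi=\operatorname{sgn}h$, and then (9). For $y\in W$ this gives
$$
\lim_{s\to\infty}s^{d/2}\mathcal N(s,y)=\frac{c_N'}{c_N}\,h(y),\qquad c'_N=(2\pi)^{-N/2}\prod_{j=1}^{N-1}\frac1{j!}.
$$
We recover Fisher's survival exponent $d/2=N(N-1)/4$. Substitution in (3) shows that, as $T\to\infty$ with $t$ fixed, the density tends to $c_N't^{-N^2/2}e^{-|y|^2/2t}h(y)^2$.

### C. Pandey–Mehta parameter and Pfaffian

The ensemble of Pandey and Mehta [4] with parameter $\alpha\in(0,1]$ has density proportional to
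$$
\exp\Big(-\frac{1+\alpha^2}{2}\sum_{i,j}\big[(\operatorname{Re}M_{ij})^2+\alpha^{-2}(\operatorname{Im}M_{ij})^2\big]\Big),
$$
and $\alpha=0$ denotes the GOE. The real and imaginary parts of $H$ are independent Gaussian matrices with variance parameters $a^2+\sigma^2=t$ and $\sigma^2$. Hence $H/\kappa$ is the Pandey–Mehta matrix for
$$
\alpha^2=1-\frac tT,\qquad \kappa^2=t(1+\alpha^2)=\frac{t(2T-t)}T .
$$

The Pfaffian form of its eigenvalue density follows from (1) by de Bruijn's argument [17]. For even $N$ and distinct $z_i$,
$$
\operatorname{sgn}h(z)=\operatorname{Pf}[\operatorname{sgn}(z_j-z_i)].
$$
Indeed, both sides are antisymmetric in $z$, and on $W$ the Pfaffian equals $1$ by induction and expansion along its first row. Now put $z=y+B_s$ with $s>0$. Each term of the Pfaffian is a product over disjoint pairs, so its factors are independent. Taking expectations gives
$$
\mathcal N(s,y)=\operatorname{Pf}\Big[\operatorname{erf}\Big(\frac{y_j-y_i}{2\sqrt s}\Big)\Big],\qquad \operatorname{erf}(r)=\frac2{\sqrt\pi}\int_0^re^{-w^2}dw .
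$$
For odd $N$, adjoin $z_{N+1}=+\infty$, which borders the antisymmetric matrix with a last column of ones. Inserting this in (3) gives the Pfaffian density of [3,4] for $t<T$.

## VI. CONCLUDING REMARKS

The simplification comes from comparing moments instead of densities. On the particle side, the sign identity removes the conditioning, so that all averages are ordinary Gaussian averages over $\mathbf R^N$. On the matrix side, symmetric polynomials in the eigenvalues are polynomials in the entries. The heat flow is then a finite sum, and the only spectral computation is that of a $2\times2$ block. No eigenvectors have to be integrated out as in [3], and no singular diffusion has to be constructed and identified as in [6].

The constant $c_N$ enters only as the normalization of the GOE density. Its known value, $c_N^{-1}=2^{N/2}\prod_{j=1}^N\Gamma(j/2)$ [18], is not used.

As in [3], we let $L\to\infty$ before $x\to0$. The Appendix shows that, in this order of limits, repeating (17) gives the finite-dimensional distributions of the matrix process of [6]. We do not treat convergence in path space or the stochastic differential equations of the limit, for which see [5].

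## APPENDIX: SEVERAL TIMES AND THE MATRIX CHAIN

Fix $0<t_1<\dots<t_m=T$, and put $\theta_i=t_i/t_{i+1}$ and $\sigma_i^2=t_i(1-\theta_i)$. Let $G_2^{(i)}$ be GUE matrices, independent of each other and of $G_1$. Define
$$
H_m=\sqrt T\,G_1,\qquad H_i=\theta_iH_{i+1}+\sigma_iG_2^{(i)}\quad(i<m).
$$
These are the values at the times $t_i$ of the process in [6], whose real part is a Brownian motion and whose imaginary part is a Brownian bridge.

*Under $\mathsf P_u(\,\cdot\mid\tau>K)$, with $u$ and $K$ as in the theorem, the vector $(S_{\lfloor Lt_i\rfloor}/\sqrt L)_{i\le m}$ converges in law to $(\lambda(H_i))_{i\le m}$ as $L\to\infty$ and then $x\to0$ in $W$.*

To prove this, let $F(y^1,\dots,y^m)$ be bounded, continuous and symmetric in the coordinates of each $y^i$. By (6) and the central limit theorem, its conditional mean tends to $\mathsf E\Psi(x+B_{t_1})/\mathcal N(T,x)$, where
$$
\Psi(y)=\mathsf E\big[F(y,y+B_{t_2-t_1},\dots,y+B_{T-t_1})\operatorname{sgn}h(y+B_{T-t_1})\big].
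$$
The function $\Psi$ is bounded and antisymmetric. By (8) and (9), the ratio tends as $x\to0$ to $\Lambda(F)/\Lambda(1)$, where
$$
\Lambda(F)=\mathsf E\big[F(B_{t_1},\dots,B_{t_m})\,h(B_{t_1})\operatorname{sgn}h(B_T)\big].
$$
After each $B_{t_i}$ is sorted, $\Lambda/\Lambda(1)$ is integration against a measure on $\overline W^{\,m}$ of mass one with all exponential moments. This measure is nonnegative, being a limit of probability measures.

To find its moments, take $F=\prod_if_i(y^i)$ with symmetric polynomials $f_i$, and define
$$
\varphi_1=f_1,\qquad \varphi_{i+1}(y)=f_{i+1}(y)\,(e^{\sigma_i^2D_2/2}\varphi_i)(\theta_iy).
$$
We have $B_{t_i}=\theta_iB_{t_{i+1}}+\sigma_iZ_i$, with standard Gaussian vectors $Z_i$ independent of each other and of $B_T$. Averaging over $Z_1,\dots,Z_{m-1}$ in this order and using (15) gives
$$
\Lambda(F)=(t_1/T)^d\,\mathsf E[\,|h(B_T)|\,\varphi_m(B_T)].
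$$
Averaging over $G_2^{(1)},\dots,G_2^{(m-1)}$ in the same order and using (13) gives
$$
\mathsf E\prod_if_i(\lambda(H_i))=\mathsf E\,\varphi_m(\lambda(H_m)).
$$
By (16), the last expression equals $\Lambda(F)/\Lambda(1)$. The moment argument of Sec. V A, with an independent random permutation for each time, finishes the proof. $\square$
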